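# Ergodicity of Componentwise MCMC Algorithms with Bounded Adaption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random-scan adaptive Metropolis-within-Gibbs algorithms on $\mathbb R^d$ whose proposals are firmly truncated, have densities bounded above and below on their range, and are adapted only inside a bounded set. The target density is locally bounded above and away from zero. We prove that Containment holds for every adaption rule, from every point from which the non-adaptive chain converges, in each of three cases: there are at most two blocks; the target is continuous and the non-adaptive chain is Harris recurrent; or the target density is $O(|x|^{-d})$. Diminishing Adaption then gives convergence in total variation and a weak law of large numbers for every integrable function. No drift condition, continuity of the proposals, or compactness of the parameter space is needed. With three blocks, some condition on the target is necessary. We construct a smooth positive density on $\mathbb R^3$ and a diminishing adaption rule for which the algorithm is not bounded in probability, even when started in stationarity.

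## 1 Introduction

An adaptive MCMC algorithm converges if it satisfies Diminishing Adaption and Containment [12]. The user can enforce the first condition, but the second is usually proved through drift conditions, which require knowledge of the target's tails. Craiu et al. [6] proposed to obtain Containment by design, by using a fixed kernel outside a compact set. Rosenthal and Yang [14] extended this *bounded adaption* principle from continuous proposal densities to finite combinations of them.

Both papers require the exits from a compact set to be dominated by one finite measure. This excludes the usual samplers that update one coordinate or block at a time, although these are among the most common adaptive algorithms [13]. It is suggested in [6] that a power of the kernel could be used instead, but the powers are not dominated either (Section 3). Existing results for componentwise adaption assume uniform ergodicity or drift conditions [1, 4, 8], or restrict the chain to a compact set [15]. More recent general results use drift conditions [3] or continuous transition densities [5].

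This paper shows that the validity of the principle depends on the number of blocks. For the algorithms of Section 6, it holds with one or two blocks for every target whose density is locally bounded above and away from zero. For any number of blocks it holds if, in addition, the density is $O(|x|^{-d})$, or is continuous with the fixed chain Harris recurrent. For three blocks it is false in general. Thus a failure of Harris recurrence, which affects a Markov chain only on a null set of starting points, can make an adaptive algorithm fail from every starting point.

In the positive cases we prove more than tightness. Adaption can inflate the density of the chain, relative to the target, by at most a constant factor, uniformly in time. This bound makes continuity of the proposals unnecessary. It also allows their discontinuities to move during the run, as in regional adaption [2], whereas the partition in [14] is fixed.

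Sections 2 and 3 give background. Sections 4 and 5 state a general theorem, and Section 6 states the results for Metropolis-within-Gibbs. Section 7 proves the density bound, Section 8 deduces convergence from it, and Section 9 treats the three cases. Section 10 contains the counterexample.

## 2 Background about Adaptive MCMC

Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be a jointly measurable family of Markov kernels on $\mathbb R^d$, each leaving the target $\pi$ invariant. An adaptive algorithm is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal F_n)$, with
$$\mathbf P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\Gamma_n}(X_n,\cdot).$$
Write $\mu_n$ for the law of $X_n$, and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The aim is to prove
$$\|\mu_n-\pi\|\to0.\tag{2.1}$$
*Diminishing Adaption* is the condition
$$\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0\quad\text{in probability}.\tag{2.2}$$
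*Containment* says that, for each $\delta>0$, the sequence
$$\inf\{k:\|P_{\Gamma_n}^k(X_n,\cdot)-\pi\|\le\delta\},\qquad n\ge0,\tag{2.3}$$
is bounded in probability.

Condition (2.2) typically fails when a discontinuity of the kernel moves, however slowly. We therefore use a weaker condition, similar in spirit to the integrated moduli of [7]. *Averaged Diminishing Adaption* holds if there are a pseudometric $\rho$ on $\mathcal Y$, with $\rho(\Gamma_n,\Gamma_{n+1})\to0$ in probability, and measurable functions $\omega_\delta(\gamma,x)\in[0,1]$ such that
$$\begin{gathered}\|P_{\gamma'}(x,\cdot)-P_\gamma(x,\cdot)\|\le\omega_\delta(\gamma,x)\quad\text{whenever }\rho(\gamma,\gamma')\le\delta,\\ \Omega(\delta):=\sup_\gamma\int\omega_\delta(\gamma,x)\,\pi(dx)\to0\quad\text{as }\delta\to0.\end{gathered}\tag{2.4}$$
Condition (2.2) is the case where $\rho$ is the uniform total variation distance and $\omega_\delta=\min(\delta,1)$. Distances between parameters are assumed measurable.

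## 3 Blockwise Bounded Kernels

A *cube* is a set $S_L=[-L,L]^d$, and $|E|$ is the Lebesgue measure of $E$ in the relevant dimension. For $B\subseteq\{1,\dots,d\}$, let $\Lambda_B(x,\cdot)$ be Lebesgue measure on the affine subspace $\{y:y_i=x_i\text{ for }i\notin B\}$, with $\Lambda_\emptyset(x,\cdot)=\delta_x$. Call a kernel $P$ *blockwise bounded* if for every $L$ there is $C_L$ such that
$$P(x,A)\le C_L\sum_B\Lambda_B(x,A),\qquad x\in S_L,\ A\subseteq S_L.\tag{3.1}$$
For such $x$ and $A$, Fubini's theorem gives
$$\int_{S_L}\Lambda_B(x,dy)\Lambda_{B'}(y,A)=(2L)^{\#(B\cap B')}\Lambda_{B\cup B'}(x,A).\tag{3.2}$$
So the endpoint of a path of bounded length inside $S_L$ also satisfies a bound of the form (3.1). In particular, a coordinate that has changed along such a path almost surely does not return to its old value.

Suppose that $P$ updates one coordinate at a time and $d\ge2$. Every power of $P$ then charges the coordinate lines through the starting point. No finite measure charges uncountably many parallel lines, which is why the upper bound assumed in [6, 14] is unavailable.

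## 4 Set-Up and Assumptions

Throughout, $\pi$ has a density $g$ that is bounded above and away from zero on each cube. Fix a $\pi$-invariant kernel $P$, a cube $K$, and $\epsilon\in(0,1)$. The symbols $\mathbf P_x$ and $\mathbf P_\pi$ refer to the Markov chain with kernel $P$, and $\tau=\inf\{n\ge1:X_n\in K\}$. We consider the following assumptions.

**(a)** $P$ is blockwise bounded, and $\|P^n(x,\cdot)-\pi\|\to0$ for $\pi$-almost every $x$.

**(b)** For every $\gamma$, we have $P_\gamma(x,\cdot)=P(x,\cdot)$ for $x\notin K$, and
$$\epsilon P(x,\cdot)\le P_\gamma(x,\cdot)\le\epsilon^{-1}P(x,\cdot)\qquad\text{for }x\in K.$$

**(c)** From each $x\in K$, the kernel $P$ changes any given coordinate with probability at least $\epsilon$. Also, $P^{n_0}(x,\cdot)\ge\epsilon\nu$ for all $x\in K$, for some $n_0$ and some probability measure $\nu$.

**(d)** There is a time reversal $P^*$, that is, a Markov kernel with $\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx)$, such that
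$$\eta(L):=\sup_{x\in K}\mathbf P^*_x\big(\tau>L,\text{ or }X_n\notin S_L\text{ for some }n\le\tau\big)\to0\quad\text{as }L\to\infty.$$

Assumption (d) is a uniform version of Harris recurrence and requires no rate of decay.

Let $h(x)$ be the $\mathbf P_x$-probability of visiting $K$ infinitely often, and let $H=\{h=1\}$. Since $h=P^nh$, the set $H$ is absorbing, and (a) makes $h$ constant almost everywhere. By Poincaré recurrence the constant is 1. Hence $\pi(H)=1$, and $H$ contains every $x$ with $\|P^n(x,\cdot)-\pi\|\to0$.

## 5 Main Result

Call the family $\{P_\gamma\}$ *safe* if there is $M<\infty$ such that every adaptive algorithm using it has the following properties.

1. If $\mu_0\le\kappa\pi$, then $\mu_n\le M\kappa\pi$ for all $n$.
2. If $X_0\in H$ almost surely, then $\{X_n\}$ is bounded in probability and Containment holds.
3. If $X_0\in H$ almost surely and Averaged Diminishing Adaption holds, then (2.1) holds, and $n^{-1}\sum_{t<n}f(X_t)\to\pi(f)$ in probability for every real $\pi$-integrable $f$.

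**Theorem 1.** *Under assumptions (a)–(d), the family $\{P_\gamma\}$ is safe.*

*Proof.* Proposition 5 in Section 7 proves property 1, for a wider class of processes. Lemma 6 in Section 8 deduces properties 2 and 3. □

Assumption (b) compares $P_\gamma$ with $P$, so Theorem 1 does not formally contain Theorem 1 of [14]. It does cover the Bounded Adaption Metropolis algorithm of that paper, which is a one-block case of the next section.

## 6 Bounded Adaption Metropolis-within-Gibbs

Partition the coordinates into blocks $B_1,\dots,B_m$. Fix a bounded set $K_0$ and constants $D>0$ and $c\in(0,1)$. From $x$, the algorithm proposes an increment $z$ in block $j$ with subdensity $q_{\gamma,j}(x,z)$, which includes the probability of selecting the block. We require that:

- $q_{\gamma,j}(x,z)=0$ for $|z|>D$, and $c\le q_{\gamma,j}(x,z)\le1/c$ for $|z|\le D$;
- $\sum_j\int q_{\gamma,j}(x,z)\,dz\le1-c$, the remaining mass being a rejection;
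- $q_{\gamma,j}(x,z)=q_j(z)$ for $x\notin K_0$, where the $q_j$ are fixed symmetric subdensities.

The move to $y=x+z$ is accepted with probability
$$\min\left[1,\frac{g(y)\,q_{\gamma,j}(y,-z)}{g(x)\,q_{\gamma,j}(x,z)}\right].$$
This defines $P_\gamma$. Let $P$ be the kernel that uses the $q_j$ everywhere, and let $K$ be a cube containing all points within distance $D$ of $K_0$.

For example, one may use normal increments and reject those longer than $D$. Inside $K_0$, their covariances and the selection probabilities may be arbitrary measurable functions of $x$, provided the eigenvalues and probabilities stay in a compact subset of $(0,\infty)$.

**Theorem 2.** *Let $g$ be bounded above and away from zero on each cube. The above family is safe in each of the following cases:*

1. *there are at most two blocks;*
2. *$g$ is continuous and $P$ is Harris recurrent;*
3. *$\sup_x(1+|x|)^dg(x)<\infty$.*

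*In cases 2 and 3, and when there is one block, $H=\mathbb R^d$.*

**Theorem 3.** *Let $\delta_n>0$ satisfy $\delta_n\to0$ and $n\delta_n\to\infty$. There are a positive $C^\infty$ density on $\mathbb R^3$ and an algorithm of the above form, with three blocks and truncated uniform increments, such that:*

- *$\mathcal Y$ is a compact interval, and $\sup_x\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|\le|\gamma-\gamma'|$;*
- *$|\Gamma_{n+1}-\Gamma_n|\le\delta_n$ for all $n$;*
- *for every initial distribution, including $\pi$, the process $\{X_n\}$ is not bounded in probability.*

The rule in Theorem 3 is designed for its target. The theorem makes no claim about standard tuning rules or about adaption at speed $O(1/n)$.

**Remark (moving boundaries).** Cut $K_0$ by a fixed number of hyperplanes, and give each cell its own truncated normal proposals as above. Let $\gamma$ list the unit normals, offsets, covariances and selection probabilities, with Euclidean distance $\rho$. For $\rho(\gamma,\gamma')\le\delta$, the proposals differ by $O(\delta)$ outside a union $N=N(\gamma,\delta)\subseteq K_0$ of slabs, with $|N|=O(\delta)$. So (2.4) holds with
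$$\omega_\delta(\gamma,x)=\min\Big[1,\ C\,\mathbf 1_K(x)\Big(\delta+\mathbf 1_N(x)+\sum_j\Lambda_{B_j}(x,N)\Big)\Big],\qquad\Omega(\delta)=O(\delta).$$
In the cases of Theorem 2, any rule with $|\Gamma_{n+1}-\Gamma_n|\to0$ in probability therefore converges from $H$.

## 7 Domination by the Target

Call an adapted process *admissible* if $\mathbf P(X_{n+1}\in\cdot\mid\mathcal F_n)$ satisfies the conditions that (b) imposes on $P_\gamma(X_n,\cdot)$. Admissibility is preserved by shifting time, conditioning on an event in $\mathcal F_0$, and adjoining independent randomness. The first lemma is the last-exit argument of [6].

**Lemma 4.** *If an admissible process has $\mu_0\le\kappa\pi$, and $\mu_t\le\kappa'\pi$ on $K$ for all $t\le n$, then $\mu_n\le(\kappa+\kappa'/\epsilon)\pi$.*

*Proof.* Let $A\subseteq K^c$. Paths that have not visited $K$ contribute at most $\kappa\pi(A)$ to $\mu_n(A)$. Paths whose last visit was at time $t$ contribute at most
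$$(\kappa'/\epsilon)\,\mathbf P_\pi(X_t\in K,\ X_{t+1},\dots,X_n\notin K,\ X_n\in A).$$
These events are disjoint for different $t$, so their $\mathbf P_\pi$-probabilities sum to at most $\pi(A)$. □

It remains to bound the density on $K$. We do this by comparing its marginals of successive dimensions.

**Proposition 5.** *Under (a), (c) and (d), there is $M<\infty$ such that every admissible process satisfies*
$$\mu_0\le\kappa\pi\quad\Longrightarrow\quad\mu_n\le M\kappa\pi\ \text{ for all }n.\tag{7.1}$$

*Proof.* Fix a horizon $N$ and a number $T\ge1$. For $r\in\mathbb Z$, put
$$m_r=\sum_{n=0}^Ne^{-|n-r|/T}\mu_n|_K.$$
Let $b_k$ be the least constant that bounds the density of every marginal of every $m_r$ on at most $k$ coordinates. The empty marginal is the total mass, so $b_0\le3T$. All $b_k$ are finite, because $\mu_n\le\kappa\epsilon^{-n}\pi$.

Take an integer $L$ with $K\subseteq S_L$. We claim that, for all $T$ large enough in terms of $L$,
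$$b_k\le CT\kappa+C\eta(L)\,b_d+C_Lb_{k-1},\qquad1\le k\le d.\tag{7.2}$$
Here $C$ and $C_L\ge1$ do not depend on $T$, $N$ or the process, and $C$ does not depend on $L$.

Fix a set $I$ of $k$ coordinates and a Borel set $E\subseteq\mathbb R^I$, and let $F=\{x\in K:x_I\in E\}$. An *excursion* is the path between consecutive visits to $K$. It is *short* if it takes at most $L$ steps and stays in $S_L$, and *long* otherwise. We divide the visits counted by $m_r(F)$ into four classes.

*First visits to $K$.* Such a visit occurs at time $n$ and lies in $F$ with probability at most $\kappa\pi(F)$. The contribution is at most $CT\kappa|E|$.

*Ends of long excursions.* Let $R_\ell(x,F)=\mathbf P_x(\tau=\ell,\ X_\ell\in F,\text{ the excursion is long})$. Only the first step of an excursion is adapted, so the contribution is at most
$$\epsilon^{-1}\sum_\ell\int m_{r-\ell}(dx)R_\ell(x,F)\le Cb_d\sum_\ell\int_K\pi(dx)R_\ell(x,F).$$
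Reversing the paths shows that the last sum is at most $\eta(L)\pi(F)$. The contribution is therefore at most $C\eta(L)b_d|E|$.

*Ends of short excursions whose endpoints differ in $x_I$.* By (3.1) and (3.2), the contribution is at most
$$C_L\sum_{\ell\le L}\ \sum_{B:\,B\cap I\ne\emptyset}\int m_{r-\ell}(dx)\Lambda_B(x,F).$$
Up to a constant, $\Lambda_B(x,F)$ is at most the measure of the section of $E$ at $x_{I\setminus B}$. This is a function of at most $k-1$ coordinates, and its Lebesgue integral is $|E|$. The contribution is at most $C_Lb_{k-1}|E|$.

*Ends of short excursions whose endpoints agree in $x_I$.* These excursions start in $F$. Fix $i\in I$. From any visit to $K$, the first step changes coordinate $i$ with conditional probability at least $\epsilon^2$, and a short excursion almost surely does not restore it. The contribution is at most $(1-\epsilon^2)e^{L/T}m_r(F)$. For large $T$ this is at most $(1-\epsilon^2/2)m_r(F)$.

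Moving the fourth contribution to the left proves (7.2).

We now show by downward induction on $k$ that there are constants $D_k,T_k$ with
$$b_d\le D_k(b_k+T\kappa)\qquad\text{for all }T\ge T_k.$$
This is trivial for $k=d$. Given it for $k\ge1$, choose $L$ with $D_kC\eta(L)\le\frac12$. Substituting (7.2) and absorbing $b_d/2$ gives it for $k-1$.

Finally take $k=0$ and $T=T_0$. Since $\kappa\ge1$, we get $b_d\le4D_0T_0\kappa$, independently of $N$. As $\mu_n|_K\le m_n$ for $n\le N$, Lemma 4 finishes the proof. □

## 8 Lemma about Convergence

**Lemma 6.** *Assume (a)–(c), and suppose that (7.1) holds for all admissible processes. Then $\{P_\gamma\}$ is safe.*

*Proof.* **Step 1: arbitrary starting points.** We use splitting [9]. Begin a trial at the first visit to $K$. Begin each later trial at the first visit at least $n_0$ steps after the previous trial began. Given the past at the start of a trial, the law of the state $n_0$ steps later is at least $\beta\nu$, where $\beta=\epsilon^{n_0+1}$. Declare success with probability equal to the density of $\beta\nu$ with respect to this law, evaluated at that state.

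Let $\sigma$ be the end of the first successful trial. Given $\mathcal F_0$ and $\sigma=s$, the state $X_s$ has law $\nu$. Also $\nu\le\pi/(\epsilon\pi(K))$, by (c) and invariance. Applying (7.1) from time $s$ gives a constant $M_1$ with
$$\mathbf P(X_n\in\cdot\,,\ \sigma\le n\mid\mathcal F_0)\le M_1\pi.\tag{8.1}$$

Let $N_n$ count the visits to $K$ before time $n$. If $N_n>jn_0$, then at least $j$ trials have ended by time $n$. The law of the path up to time $n$ has density at most $\epsilon^{-N_n}$ with respect to $\mathbf P_{X_0}$. Hence
$$\mathbf P(\sigma>n\mid\mathcal F_0)\le e_n(X_0),\qquad e_n(x):=1\wedge\inf_j\big[(1-\beta)^j+\epsilon^{-jn_0}\mathbf P_x(N_n\le jn_0)\big].\tag{8.2}$$
The functions $e_n$ decrease to zero on $H$.

Suppose that $X_0\in H$ almost surely. Then (8.1) and (8.2) show that $\{X_n\}$ is bounded in probability. They also give $\mathbf Ee_n(X_t)\le M_1\pi(e_n)+\mathbf Ee_t(X_0)$. For each fixed $t$ we have $X_t\in H$ almost surely, so $\mathbf Ee_n(X_t)\to0$. Together these facts yield
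$$\sup_t\mathbf Ee_n(X_t)\to0\qquad(n\to\infty).\tag{8.3}$$

**Step 2: Containment.** Write $P_\gamma=\epsilon P+(1-\epsilon)R_\gamma$, where $R_\gamma$ is a $\pi$-invariant Markov kernel, and expand $P_\gamma^n$ into words in $P$ and $R_\gamma$. The words without $k$ consecutive factors $P$ have total weight at most $(1-\epsilon^k)^{\lfloor n/k\rfloor}$. Both kernels preserve the bound $\mu\le M_1\pi$ and contract total variation. So every subprobability measure $\mu\le M_1\pi$ satisfies
$$\|\mu P_\gamma^n-\mu(\mathbb R^d)\pi\|\le v(n):=\inf_k\Big[M_1\!\int\|P^k(x,\cdot)-\pi\|\,\pi(dx)+(1-\epsilon^k)^{\lfloor n/k\rfloor}\Big].\tag{8.4}$$
By (a), $v(n)\to0$. Step 1, applied to the chain with kernel $P_\gamma$, now gives
$$\|P_\gamma^{2n}(x,\cdot)-\pi\|\le e_n(x)+v(n)\qquad\text{for all }\gamma.$$
Containment follows from (8.3).

**Step 3: convergence.** As in [12], we compare with a frozen kernel. Condition on $\mathcal F_t$, run the algorithm for $n$ steps, and replace its next $k$ steps by $P_{\Gamma_t}$. The resulting law is within $v(k)+e_n(X_t)$ of $\pi$. By telescoping, the replacement costs at most
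$$\sum_{r=n}^{n+k-1}\mathbf E\big[\|P_{\Gamma_{t+r}}(X_{t+r},\cdot)-P_{\Gamma_t}(X_{t+r},\cdot)\|\,\big|\,\mathcal F_t\big].$$
Bound each term using (2.4), together with (8.1) and (8.2) applied from time $t$. Since $\mathbf P(\rho(\Gamma_t,\Gamma_{t+r})>\delta)\to0$ for fixed $r$,
$$\limsup_t\mathbf E\big\|\mathbf P(X_{t+n+k}\in\cdot\mid\mathcal F_t)-\pi\big\|\le v(k)+kM_1\Omega(\delta)+(k+1)\sup_t\mathbf Ee_n(X_t).\tag{8.5}$$
The right side is made arbitrarily small by choosing $k$, then $\delta$ and $n$. This proves (2.1).

For bounded $f$ and $\ell=n+k$, the variables $f(X_{t+\ell})-\mathbf E[f(X_{t+\ell})\mid\mathcal F_t]$ are bounded, centred, and uncorrelated at distances at least $\ell$. Their averages tend to zero in $L^2$, so (8.5) gives the weak law.

For integrable $f$, write $f=f_1+f_2$ with $f_1$ bounded and $\pi(|f_2|)$ small. By (8.1), $\mathbf E[|f_2(X_t)|;\sigma\le t]\le M_1\pi(|f_2|)$. The finitely many terms before $\sigma$ do not affect the limit, so the weak law holds for $f$. □

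## 9 Proof of Theorem 2

The kernel $P$ is reversible and blockwise bounded. Outside $K$ it agrees with each $P_\gamma$. Their densities of accepted moves are within a factor $c^{-2}$ of each other, and their holding probabilities lie in $[c,1]$. This gives (b).

On each cube, the densities of accepted moves of length at most $D$ are bounded below. Moving each block repeatedly in turn shows that, for every cube $S$, there are $n$ and $c_S>0$ with
$$P^n(x,A)\ge c_S|A|,\qquad x\in S,\ A\subseteq S.\tag{9.1}$$
This gives (c), after decreasing $\epsilon$. It also shows that $P$ is irreducible and aperiodic, so (a) holds by [10, Theorem 4].

Since $P^*=P$ and jumps are bounded, (d) reduces to $\sup_{x\in K}\mathbf P_x(\tau>L)\to0$. We verify this in all cases except that of two blocks, where it can fail and we prove (7.1) directly.

### 9.1 One block, and cases 2 and 3

With one block, $\mathbf P_x(\tau>L)\le C\int_S\mathbf P_y(\tau>L-1)\,dy$ for $x\in K$ and a suitable cube $S$. This tends to zero because $\pi(H)=1$. From any point, the first accepted move lands in $H$ almost surely, so $H=\mathbb R^d$.

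In case 2, $P$ preserves bounded continuous functions. Hence $x\mapsto\mathbf P_x(X_1,\dots,X_L\notin\operatorname{int}K)$ is upper semicontinuous. By Harris recurrence these functions decrease to zero everywhere, and $H=\mathbb R^d$. Dini's theorem makes the convergence uniform on $K$.

Case 3 is a uniform version of the integrability criterion for Harris recurrence in [11]. We prove by downward induction on $B$ that, for every cube $S$,
$$\sup_{x\in S}\int_S\Lambda_B(x,dy)\,\mathbf P_y(\tau>L)\to0.\tag{9.2}$$
For $B=\{1,\dots,d\}$ this follows from $\pi(H)=1$.

For smaller $B$, start the chain from the finite measure $\lambda=\Lambda_B(x,\cdot\cap S)$. Let $\zeta$ be its exit time from the subspace carrying $\Lambda_B(x,\cdot)$. By detailed balance, $g\Lambda_B(x,\cdot)$ is subinvariant for the chain killed at $\zeta$. The law of the killed chain is therefore at most $Cg\Lambda_B(x,\cdot)$ at all times.

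Fix $\delta>0$. Since $\#B\le d-1$, the tail bound provides $R$, independent of $x\in S$, such that this measure has mass at most $\delta$ outside $S_R$. Inside $S_R$, the chain is killed with probability at least some $c_R>0$ per step. Thus
$$n\mathbf P_\lambda(\zeta>n)\le\sum_{t<n}\mathbf P_\lambda(\zeta>t)\le n\delta+C/c_R.$$
Fix $n$ so large that $\mathbf P_\lambda(\zeta>n)\le2\delta$. By (3.2), the law of $X_\zeta$ on $\{\zeta\le n\}$ is at most $C_n\sum_{B'\supsetneq B}\Lambda_{B'}(x,\cdot\cap S')$ for a larger cube $S'$. The induction hypothesis gives $\mathbf P_\lambda(\tau>n+L)\le2\delta+o(1)$, uniformly in $x$.

This proves (9.2). The case $B=\emptyset$ gives (d) and $H=\mathbb R^d$. In all three situations, Theorem 1 applies.

### 9.2 Two blocks

We first show that controlling the lags of a terminating renewal process cannot concentrate much mass at a single time.

**Lemma 7.** *Let $c_0\in(0,1)$, and let $r_1\ge r_2\ge\dots\ge0$ have sum at most $R$. Define $V(0)=1$ and*
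$$V(t)=\max\Big\{\sum_{j=1}^tp_jV(t-j):\ 0\le p_j\le r_j,\ \sum_jp_j\le1-c_0\Big\}.$$
*Then $\sum_tV(t)$ is bounded in terms of $c_0$ and $R$ only.*

*Proof.* Choose an integer $k\ge2$ with $(1-c_0)(1-1/k)^{-2}\le1-c_0/2$. Put
$$s_i=r_{\lceil i/k\rceil},\qquad G(t)=\sum_{i=0}^tV(i),\qquad W(t)=\max_{1\le i\le t}i^2V(i).$$
For $1\le i\le t$, splitting the sum that defines $V(i)$ at $j=i/k$ gives
$$i^2V(i)\le(1-c_0/2)W(t)+i^2s_iG(t-1).$$
Monotonicity gives $i^2s_i\le2\sum_{l\le t}ls_l$. Maximising over $i$, we obtain $V(t)\le v_tG(t-1)$, where
$$v_t=\frac4{c_0t^2}\sum_{l\le t}ls_l,\qquad\sum_tv_t\le\frac8{c_0}\sum_ls_l\le\frac{8kR}{c_0}.$$
Hence $G(t)\le\prod_{i\le t}(1+v_i)\le e^{8kR/c_0}$. □

**Lemma 8.** *Suppose there are two blocks, and let $S\supseteq K$ be a cube. There are numbers $V^S_z(t)$, measurable in $z$, with $\sup_z\sum_tV^S_z(t)<\infty$ and the following property. If an admissible process is in $S$ with second block $z$, then the conditional probability that it is in $S$ after $t$ more steps, without having changed that block, is at most $V^S_z(t)$.*

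*Proof.* Work on the subspace where the second block equals $z$, with the measure $g(y,z)\,dy$. Let $Q$ be the kernel $P$ on the part outside $S$, killed on entering $S$ or changing the second block. By detailed balance, $Q$ is a self-adjoint contraction on $L^2$.

Let $\psi$ be the indicator of the points outside $S$ within distance $D$ of it, and put $u_j=\langle\psi,Q^j\psi\rangle$. At each such point the killing probability is bounded below. So $\sum_ju_j\le C_S$, uniformly in $z$. By the spectral theorem, $u_{2i+1}\le u_{2i}$ and $u_{2i+2}\le u_{2i}$.

A step from $S$ to the rest of the subspace has density at most $C_S\psi$, and a return to $S$ must start where $\psi=1$. For $j\ge2$, the next visit to $S$ therefore occurs after $j$ steps, with the second block unchanged, with conditional probability at most $r_j:=C_Su_{2\lfloor(j-2)/2\rfloor}$. Put $r_1=\max(1,r_2)$.

From $S$, the second block changes at once with probability at least some $c_0>0$. By induction on $t$, the function $V$ of Lemma 7 has the stated property. □

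We now prove (7.1). Let $\mu_0\le\kappa\pi$. Fix a horizon $N$ and a cube $S$ containing all points within distance $D$ of $K$. Let $b<\infty$ be the least constant with $\mu_n\le b\pi$ for all $n\le N$. Let $a$ be the least bound on the densities of the two block marginals of $\mu_n|_S$, over $n\le N$.

For $A\subseteq K$ and $n<N$, separating holds from moves gives
$$\mu_{n+1}(A)\le(1-\epsilon^2)\mu_n(A)+Ca|A|.$$
Lemma 4 then yields
$$b\le C(\kappa+a).\tag{9.3}$$

To bound $a$, take $S_R\supseteq S$, and consider the event that $X_n\in S$ with second block in a set $E$. Split it according to the last step $t\to t+1$ that changed this block.

- *There is no such step.* At each time, the second block of a first visit to $S$ has subdensity at most $C\kappa$. Lemma 8 bounds the contribution by $C\kappa|E|$.
- *The step starts in $S_R$.* At each time, the new value has subdensity at most $C$, and the new state lies in $S_R$. Lemma 8 for $S_R$ bounds the contribution by $C_R|E|$.
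- *The step starts outside $S_R$.* The process follows $P$ from time $t$ until its next visit to $S$, at time $s$ say. For fixed $s$, use $\mu_t\le b\pi$ and sum over the lag $s-t$. Such an arrival, with second block in any set $E'$, has probability at most
$$b\,\mathbf P_\pi(X_0\notin S_R,\text{ the first step moves the second block into }E')\le Cb\,\pi(S_R^c)|E'|.$$
Lemma 8 for $S$ bounds the contribution by $Cb\,\pi(S_R^c)|E|$, with $C$ independent of $R$.

The first block is treated in the same way, so $a\le C\kappa+C_R+C\pi(S_R^c)b$. For large $R$, this and (9.3) give $b\le M\kappa$, independently of $N$. Lemma 6 completes the proof of Theorem 2. □

## 10 Counterexample: Proof of Theorem 3

The target has a ridge along which the chain can escape, as in the non-Harris example of [11]. Adaption is used as a ratchet, as in [8], but here it acts only in a bounded set. It drives the chain through ever thinner tubes beside the ridge and into a trap.

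### 10.1 Construction

Write $x=(s,y,z)$, and leave densities unnormalised. We shall fix a small constant $\theta\le1/16$ and a large integer $s_0\ge3$. In Sections 10.1 and 10.2, $C$ denotes constants independent of all parameters.

Take $D=1$, $K_0=[-1,1]^3$ and $\mathcal Y=[1,\theta^{-3}]$. In each coordinate, increments in $[-1,1]$ have subdensity $1/(12\gamma)$ from $K_0$ and $1/12$ from elsewhere. Passing from $\gamma$ to $\gamma'>\gamma$ changes the densities of accepted moves by a factor of at most $\gamma'/\gamma$. This gives the stated Lipschitz bound.

The background density is
$$g_0(s,y,z)=\varphi(s)\exp\{-\theta^{-6}\varphi(s)^4(y^2+z^2)\},\qquad\varphi(s)=1+s^2.$$
It is integrable, and its integral over any plane $y=\text{const}$ or $z=\text{const}$ is at most $6\theta^3$.

For each $k\ge s_0$ we build a *gadget*. Choose $u=u_k$ sufficiently small in terms of $k$, and then $w=w_k\le u$ sufficiently small in terms of $k$ and $u$. We require $u_{k+1}<u_k/2$ and $w_{k+1}<w_k/2$. Let $Z=[u,2u)$, and take disjoint intervals $Y_1,\dots,Y_k\subseteq[w,2w)$ with $|Y_i|=\theta^iw$. The gadget is the union of the tubes
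$$U_i=\mathbb R\times Y_i\times Z,\qquad\text{of cross-section }a_i=\theta^iwu.$$

Tube $i$ contains two *wells*,
$$A_i=[\alpha_i,\alpha_i+\tfrac12)\times Y_i\times Z,\qquad A_i'=[\beta_i,\beta_i+\tfrac12)\times Y_i\times Z.$$
Here $\alpha_1=-3k$, and successively
$$\beta_i\in\alpha_i+\tfrac12\mathbb Z,\qquad(-1)^{i+1}\beta_i\in[3(k+i),3(k+i)+\tfrac12),\qquad\alpha_{i+1}=\beta_i+\tfrac12-\ell,$$
where $\ell=\theta2^ku$. Thus $A_i$ and $A_i'$ lie on opposite sides of $K_0$. The $s$-ranges of $A_i'$ and $A_{i+1}$ overlap in length $\ell$, and no other two $s$-ranges in the gadget meet. All its wells lie in $2k\le|s|\le6k+2$.

Put $G=\varphi(6k+3)$ and $h_i=2^{-k}/a_i$. For small $u$, we have $h_i\ge G$, and $g_0\ge\varphi/2$ on the tubes for $|s|\le6k+3$.

Let $g=h_i$ on $A_i\cup A_i'$ in every gadget, and $g=g_0$ elsewhere. We smooth $g$ at the end. Each well has mass $2^{-k-1}$, so $g$ is integrable. Different gadgets have disjoint $y$-ranges and disjoint $z$-ranges, so no proposal from one lands in another.

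The adaption rule is
$$\Gamma_{n+1}=\begin{cases}\max(1,\Gamma_n-\delta_n)&\text{if }X_n\text{ is in some }A_i,\\ \min(\theta^{-3},\Gamma_n+\delta_n)&\text{if }X_n\text{ is in some }A_i',\\ \Gamma_n&\text{otherwise.}\end{cases}$$

### 10.2 Passing between wells

For fixed $\gamma$, let $\Phi(dx,dx')=g(x)\,dx\,P_\gamma(x,dx')$, a finite symmetric measure. Given a set $V$, put
$$\mathcal E(f)=\frac12\iint_{x\in V\text{ or }x'\in V}(f(x)-f(x'))^2\,\Phi(dx,dx').$$
Write $f_W$ for the Lebesgue average of $f$ over $W$. The next lemma is a form of the Dirichlet principle.

**Lemma 9.** *Let $W\subseteq V$ be a box, let $W'$ be disjoint from $V$, and put $\lambda=\Phi(V\times(V\cup W')^c)$. Suppose that $f_W^2\le r\,\mathcal E(f)$ for all bounded $f$ vanishing on $W'$. Then the $P_\gamma$-chain, started uniformly on $W$, first leaves $V$ by entering $W'$ with probability at least $1-\sqrt{r\lambda}$.*

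*Proof.* Let $f$ be the failure probability on $V$, extended by 0 on $W'$ and by 1 elsewhere. Let $f_0$ be the indicator of $(V\cup W')^c$. Since $P_\gamma f=f$ on $V$ and $f-f_0$ vanishes off $V$, the functions $f$ and $f-f_0$ are $\mathcal E$-orthogonal. So $\mathcal E(f)\le\mathcal E(f_0)=\lambda$. □

The flow $\Phi$ out of $U_i$ has three parts.

- The flow to points outside wells is at most $\theta^3a_i$, by the bound on the planar integrals of $g_0$.
- The flow from points outside wells into wells is at most $CkGwa_i$. This is at most $\theta^3a_i$ for small $w$.
- Wells in different tubes communicate only through the overlaps. The flow between $A_i'$ and $A_{i+1}$ is
$$\tfrac1{12}h_i\ell u|Y_i||Y_{i+1}|=\tfrac1{12}\theta a_{i+1}=\tfrac1{12}\theta^2a_i.\tag{10.1}$$

Cut $U_i$ into cells of length $\frac12$ aligned with its wells. Consider consecutive cells $J,J'$ in $|s|\le6k+3$, and suppose that $\gamma=1$ or that both avoid $K_0$. Jensen's inequality shows that the moves between them contribute at least
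$$\frac{a_i}{96}\Big(\inf_{J\cup J'}\varphi\Big)(f_J-f_{J'})^2\tag{10.2}$$
to $\mathcal E(f)$. We apply Lemma 9 in three situations.

*Entering.* Let $J_0=[-s_0,-s_0+\frac12)$. Take $W=J_0\times Y_1\times Z$, $W'=A_1$ and $V=(U_1\cap\{s<-1\})\setminus A_1$, with any $\gamma$. The flow into $K_0$ along the tube is at most $a_1/12$, so $\lambda\le a_1$. By (10.2) and Cauchy–Schwarz, we can take $r=C/(s_0a_1)$.

*From $A_i$ to $A_i'$, with $\gamma=1$.* Take $V=U_i\setminus A_i'$. Then $\lambda\le\theta a_i$. Since $1/\varphi$ is integrable, (10.2) gives $r=C/a_i$.

*From $A_i'$ to $A_{i+1}$, with $\gamma=\theta^{-3}$.* Let $V$ be the half of $U_i\cap\{|s|>1\}$ that contains $A_i'$. The flow into $K_0$ along the tube is at most $\theta^3a_i$, so $\lambda\le3\theta^3a_i$. Let $O$ be the part of $A_i'$ whose $s$-coordinate lies in the overlap. By (10.1), $f_O^2\le12\mathcal E(f)/(\theta^2a_i)$. The $s$-moves from $A_i'$ to $O$ have flow $\theta u/24$, so $(f_{A_i'}-f_O)^2\le48\mathcal E(f)/(\theta u)$. Since $a_i\le u$, we can take $r=C/(\theta^2a_i)$.

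Thus $r\lambda\le C/s_0$ in the first situation, and $r\lambda\le C\theta$ in the others. Fix $s_0$ and $\theta$ so that each passage succeeds with probability at least $3/4$. The adaption rule leaves $\gamma$ unchanged during each of these passages.

### 10.3 Waiting in wells

Put $N=\lceil60/(\theta^kw)\rceil$ and $T=\lfloor h_k/(2G)\rfloor$.

Until it leaves a well, the process agrees with a chain that redraws each coordinate uniformly over the corresponding side, with probability one twelfth of that side's length per step. That chain redraws all three coordinates within $N$ steps except with probability $3e^{-5}$, and it is then uniform on the well.

The exit probability per step is at most $G/h_1$, plus $w$ when $s$ lies in the overlap. For the redrawing chain, $s$ lies in the overlap at step $t$ with probability at most $(23/24)^t+2\ell$. So the probability of an exit within $N$ steps is at most
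$$NG/h_1+w(24+2\ell N)\le C_ku+24w,$$
where $C_k$ depends only on $k$ and $\theta$. This is at most $1/10$ for small $u$. Consequently, from any point of a well, the law after $N$ steps without exit dominates the uniform law up to a mass of at most $1/4$.

As $w\to0$ with $u$ fixed, $T\to\infty$ while $N/T$ stays bounded below. Since $n\delta_n\to\infty$, we may choose $w$ so that
$$N\min_{T\le n\le4T}\delta_n\ge\theta^{-3}.$$
Within this time range, a wait of $N$ steps in a well brings $\gamma$ to the value required for the next passage. A wait followed by a passage therefore succeeds with probability at least $1/2$. The last well $A_k'$ has no overlap, so the process stays there for $T$ steps with probability at least $1-TG/h_k\ge1/2$.

Now start the process uniformly on $J_0\times Y_1\times Z$, at a time in $[T,2T+2]$, with any fixed parameter value. Multiplying the bounds for the $2k$ passages and the final stay gives
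$$\mathbf P(\text{the next }T\text{ states lie in the gadget})\ge2^{-2k-1}.\tag{10.3}$$
In this calculation we may take $\delta_n$ arbitrarily large after time $4T$, since the event is decided by then.

### 10.4 Smoothing and conclusion

On each well, replace $g$ by $g_0+(h_i-g_0)\chi$. Here $\chi$ is smooth, takes values in $[0,1]$, is supported in the well, and equals 1 except within distance $\xi_k$ of its boundary. Each cube meets finitely many wells, so the new density is smooth, positive and integrable.

Couple the runs in (10.3) for the two densities. Until they leave the gadget, they can differ only if an initial or proposed coordinate falls within $\xi_k$ of an endpoint of a side of one of its wells. Over $T$ steps, this has probability tending to zero with $\xi_k$. Choose $\xi_k$ so that (10.3) still holds with the bound $4^{-k-1}$.

Let $\Delta=J_0\times[\frac14,\frac12]^2$. From $\Delta$, make three moves: of $s$ within $J_0$, of $y$ into $Y_1$, and of $z$ into $Z$. The resulting law dominates $c_1a_1$ times the uniform law on $J_0\times Y_1\times Z$, where $c_1>0$ does not depend on $k$. The parameter does not change, and only the third move enters the gadget.

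For $T\le t<2T$, let $E_t$ be the event that $X_{t+2}$ is outside the gadget while $X_{t+3},\dots,X_{t+3+T}$ are inside it. These events are disjoint, and
$$\mathbf P(E_t)\ge c_1a_14^{-k-1}\mathbf P(X_t\in\Delta).$$
Since $a_1T\ge2^{-k}\theta^{1-k}/(4G)$, summing over $t$ gives
$$\frac1T\sum_{t=T}^{2T-1}\mathbf P(X_t\in\Delta)\le\frac{4^{k+1}}{c_1a_1T}=O\big(k^2(8\theta)^k\big)\to0.$$
Thus $\liminf_t\mathbf P(X_t\in\Delta)=0$, whatever the initial distribution.

If $\{X_n\}$ were bounded in probability, some cube $S\supseteq\Delta$ would satisfy $\mathbf P(X_t\in S)\ge\frac12$ for all $t$. By (9.1) and (b), $\mathbf P(X_{t+n}\in\Delta)$ would then be bounded away from zero for some fixed $n$. This contradiction proves Theorem 3. □

Each fixed kernel in this example converges to $\pi$ from almost every point. By case 2 of Theorem 2, however, $P$ is not Harris recurrent.
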